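# Three Sharp Thresholds for the Number of Constraints in Metric Learning with c Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many pair constraints are needed to learn a Mahalanobis distance that separates $c$ classes. Suppose that some matrix of condition number at most $\kappa$ makes every between-class squared distance at least $\rho>1$ times every within-class one. A learner sees only selected pairs and must achieve a ratio $\sigma<\rho$ on all pairs. We fix $\rho,\kappa,\sigma$ and take the worst case over finite data sets of any size and dimension. As $\sigma$ increases, the number of pairs needed is first $\Theta(c)$, then between $c^{1+\delta}$ and $c^{2-\delta}$ for some $\delta>0$, then $\Theta(c^2)$, and finally unbounded even for three classes. We find all three thresholds in closed form. The lower bounds hold for every deterministic learner and every selection of pairs. The upper bounds are attained by information-theoretic metric learning with greedily selected pairs. With no assumption on conditioning, the same thresholds govern how far the rank of a separating metric can be reduced.

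## 1. Introduction

Information-theoretic metric learning (ITML) (Davis et al., 2007) finds the Mahalanobis matrix closest to a prior, in LogDet divergence, that puts similar pairs within squared distance $u$ and dissimilar pairs beyond $\ell$. One pass of its solver takes time proportional to the number of constraints. With class labels, every pair of points is a possible constraint, so a subset must be chosen. Davis et al. draw $20c^2$ pairs for $c$ classes, and report more variable results below $10c^2$. This budget depends on neither the number of points nor the dimension.

We study when such a budget can suffice, and when it can be improved. We measure a metric by its *gap*, the ratio of the smallest between-class squared distance to the largest within-class one. Suppose that a matrix of condition number at most $\kappa$ has gap $\rho>1$. The identity then has gap $\rho/\kappa$. Any target between these two values can be written as

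$$\sigma=\rho-(1-1/\kappa)\,t,\qquad 0<t<\rho,$$

where $t$ measures how much separation we give up. Put

$$t_1=\frac{2-\rho+\sqrt{\rho^2+4\rho-4}}{2},\qquad t_2=2-\frac1\rho .\tag{1.1}$$

For fixed $\rho,\kappa,\sigma$, our main result (Theorem 2) gives the worst-case number of selected pairs needed to reach gap $\sigma$ on the whole data set.

| Separation given up | Pairs needed |
|---|---|
| $0<t<1$ | unbounded, already for $c=3$ |
| $1<t<t_1$ | $\Theta(c^2)$ |
| $t_1<t<t_2$ | $\Omega(c^{1+\delta})$ and $O(c^{2-\delta})$ for some $\delta>0$ |
| $t_2<t<\rho$ | $\Theta(c)$ |

For example, take $\rho=2.5$ and $\kappa=10$. Linearly many pairs suffice for a gap below $1.06$. Quadratically many are necessary and sufficient between $1.15$ and $1.6$. No function of $c$ suffices above $1.6$.

We do not determine the exponent in the third row, or the number of pairs at the thresholds themselves. We do show that in every row, no learner that sees only the pairs improves on ITML by more than a constant factor, up to one extra class and an arbitrarily small change in $\rho$ and $\sigma$ (Theorem 1). Finally, the same table with $t=\rho-\sigma$ describes the rank needed by a metric of gap $\sigma$ (Theorem 3).

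Our upper bounds choose violated pairs by inspecting the labeled data. They count constraints in the optimization problem, and are not guarantees for random pairs. Our lower bounds apply however the pairs are chosen.

## 2. Related Work

Existing bounds on the supervision needed for metric learning are stated in terms of the dimension or of the target matrix. Verma and Branson (2015) show that sample complexity must grow with the dimension in the absence of further assumptions. Jain et al. (2017) treat low-rank and sparse targets learned from triplets. Kumar (2025) studies selected comparisons, as we do, and shows that identifying a full-rank matrix in dimension $d$ takes order $d^2$ of them. These results do not give the dependence on the number of classes.

The closest geometric work is SqueezeFit (McWhirter et al., 2018). It seeks the smallest orthogonal projection that keeps differently labeled points apart, and it recovers planted projections through a semidefinite relaxation. Our quantity $r$ below includes the worst-case value of their rank minimization problem for classes of bounded diameter. For $n$ points, rank $O(\log n)$ preserves all distances to fixed accuracy (Johnson & Lindenstrauss, 1984). Rank linear in the number of clusters preserves the $k$-means cost (Cohen et al., 2015). The first bound grows with the data, and the second controls a sum of distances, which allows individual pairs to collapse.

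Several of our tools are standard. The progress argument in Lemma 1 is the one used for totally corrective boosting (Warmuth et al., 2006). Lemma 5 uses the variance argument behind the theorem of Jung (1901), and its bound on the distance between convex hulls is an elementary fact for which we claim no novelty. Lemma 7 uses the relation between entropy inequalities and maximal correlation, which goes back to Ahlswede and Gács (1976), and the degree regularization of Erdős and Simonovits (1970). To our knowledge, the four regimes and their exact boundaries are new.

## 3. Problem Formulation

A *data set* is a finite subset of some $\mathbb R^d$, divided into at most $c$ classes. A pair is *similar* if its points are in the same class and *dissimilar* otherwise. For $A\succeq0$, write $d_A(x,y)=(x-y)^TA(x-y)$. We say that $A$ has *gap* $\sigma$ if, for some $u>0$, we have $d_A\le u$ on all similar pairs and $d_A\ge\sigma u$ on all dissimilar pairs.

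Fix $\rho>1$ and $1<\kappa<\infty$. A data set is *admissible* if some $A^*$ satisfies

$$I\preceq A^*\preceq\kappa I,\qquad d_{A^*}\le1\text{ on similar pairs},\qquad d_{A^*}\ge\rho\text{ on dissimilar pairs}.\tag{3.1}$$

Up to a rescaling of the data, this says that a matrix of condition number at most $\kappa$ has gap $\rho$.

A *learner* is any function from lists of pairs of labeled points to positive semidefinite matrices. It may depend on $d,c,\rho,\kappa,\sigma$. Its *cost* on a data set is the length of the shortest list of pairs from that set for which its output has gap $\sigma$ on the entire set. Let $N(c;\rho,\sigma)$ be the minimum over learners of the supremum of this cost over admissible data sets. We suppress the dependence on $\kappa$.

Let $\varphi(x)=x-1-\log x$. The LogDet divergence $D_{\ell d}(A,A_0)$ is the sum of $\varphi$ over the eigenvalues of $AA_0^{-1}$. Given similar pairs $S$ and dissimilar pairs $D$, ITML solves

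$$\min_{A\succ0}D_{\ell d}(A,I)\quad\text{subject to}\quad d_A\le1\text{ on }S,\qquad d_A\ge\ell\text{ on }D.\tag{3.2}$$

Other priors reduce to $I$ by a linear change of coordinates. For admissible data and $\ell\le\rho$, the problem has a unique solution. Let $N_{\rm ITML}(c;\rho,\sigma)$ be the worst-case cost of this learner with the best $\ell\le\rho$. Clearly $N\le N_{\rm ITML}$.

Throughout we write

$$\nu=\frac1\kappa,\qquad t=\frac{\rho-\sigma}{1-\nu},\qquad s=\rho-t,\qquad\text{so that}\qquad\sigma=(1-\nu)s+\nu\rho.\tag{3.3}$$

For $1<t<\min(\rho,2)$, define

$$\theta=\frac{(\rho-t)(2-t)}{(t-1)^2}.\tag{3.4}$$

As $t$ increases, $\theta$ decreases from $\infty$ to $0$. It equals $2$ at $t_1$ and $1$ at $t_2$. Hence $1<t_1<t_2<\min(\rho,2)$. Implied constants may depend on all fixed parameters, but never on $c$, the dimension or the number of points.

## 4. Algorithm

We first bound the cost of ITML by the dimension of a separating subspace. We then show that whenever this dimension is large, every learner has a large cost.

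### 4.1. Selecting Constraints by LogDet Optimization

Call a data set *$\rho$-separated* if its squared Euclidean distances are at most $1$ on similar pairs and at least $\rho$ on dissimilar pairs. For a subspace $V$ with orthogonal projection $P_V$, put

$$Q_V(z)=(1-\nu)|P_Vz|^2+\nu|z|^2 .$$

Let $r(c;\rho,\sigma)$ be the least $r$, possibly infinite, such that every $\rho$-separated set has a subspace $V$ of dimension at most $r$ with $Q_V(x-y)\ge\sigma$ on all dissimilar pairs.

This definition and all lemmas other than Lemmas 1 and 3 also allow $\nu=0$. We use that case in Section 6.

> **Algorithm 1** ITML with greedy selection
>
> **Input:** labeled data, target gap $\sigma$, threshold $\ell\in(\sigma,\rho)$
>
> 1. Set $\zeta=\sqrt{\ell/\sigma}$ and $S=D=\emptyset$.
> 2. Let $A$ solve (3.2).
> 3. If a similar pair has $d_A>\zeta$, or a dissimilar pair has $d_A<\ell/\zeta$, add one such pair to $S$ or $D$ and go to step 2.
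> 4. Return $A$.

Since $\ell/\zeta=\sigma\zeta$, the returned matrix has gap $\sigma$.

**Lemma 1.** *On admissible data, Algorithm 1 selects at most $r(c;\rho,\ell)\,\varphi(\kappa)/\varphi(1/\zeta)$ pairs.*

*Proof.* The divergence is invariant under changes of coordinates, so we may apply $x\mapsto(A^*)^{1/2}x$. The data become $\rho$-separated, and the prior becomes a matrix $A_0$ with $\nu I\preceq A_0\preceq I$.

Take $V$ as in the definition of $r=r(c;\rho,\ell)$. Let $E=I-A_0$, let $R$ be the orthogonal projection onto $E^{1/2}V$, and set

$$B=A_0+E^{1/2}RE^{1/2}.$$

The matrix $I-B=E^{1/2}(I-R)E^{1/2}$ is positive semidefinite, has norm at most $1-\nu$, and vanishes on $V$. Therefore $Q_V(z)\le z^TBz\le|z|^2$, and $B$ satisfies every constraint that can be selected. The eigenvalues of $BA_0^{-1}$ lie in $[1,\kappa]$, and at most $r$ of them differ from $1$. Thus the solution $A_j$ after $j$ selections satisfies

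$$D_{\ell d}(A_j,A_0)\le D_{\ell d}(B,A_0)\le r\varphi(\kappa).$$

Since $A_{j+1}$ satisfies the first $j$ constraints, the Pythagorean inequality for Bregman projections (Censor & Zenios, 1997) gives

$$D_{\ell d}(A_{j+1},A_0)\ge D_{\ell d}(A_j,A_0)+D_{\ell d}(A_{j+1},A_j).$$

On the new pair, the ratio $d_{A_{j+1}}/d_{A_j}$ lies outside $[1/\zeta,\zeta]$. This ratio is a convex combination of the eigenvalues of $A_{j+1}A_j^{-1}$, so one of them also lies outside that interval. As $\varphi(\zeta)\ge\varphi(1/\zeta)$, each selection raises the objective by at least $\varphi(1/\zeta)$. ∎

### 4.2. Connection to Private Features

The obstacle to a small subspace is a family of dissimilar pairs, each of which owes part of its distance to a feature that no other point has.

A *$(\rho,\sigma)$-system of size $m$* is a list of $m$ dissimilar pairs from a $\rho$-separated set, of the form

$$x_j=\bar x_j+\xi_jf_j,\qquad y_j=\bar y_j+\eta_jf_j .$$

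Here $f_1,\dots,f_m$ are orthonormal and orthogonal to all $\bar x_i$ and $\bar y_i$, and $\xi_j^2,\eta_j^2\le\rho$. With $\bar z_j=\bar x_j-\bar y_j$ and $\tau_j=\xi_j-\eta_j$, we require

$$|\bar z_j|^2+\nu\tau_j^2\le\sigma.\tag{4.1}$$

Let $m(c;\rho,\sigma)$ be the supremum of the sizes of such systems with at most $c$ classes. Since $|\bar z_j|^2+\tau_j^2\ge\rho$, equations (3.3) and (4.1) imply

$$|\bar z_j|^2\le s,\qquad \xi_j^2+\eta_j^2\ge\tau_j^2/2\ge t/2.\tag{4.2}$$

**Lemma 2.** *If $\max(1,\sigma)<\rho'<\rho$, then $r(c;\rho,\sigma)\le c+C\,m(c;\rho',\sigma)$, where $C$ depends only on $\rho$ and $\rho'$.*

*Proof.* Given a $\rho$-separated set, let $V_0$ be spanned by one point from each class. Suppose that some dissimilar pair $(x_j,y_j)$ has $Q_{V_{j-1}}(z_j)<\sigma$, where $z_j=x_j-y_j$. Then $z_j\notin V_{j-1}$. Let $f_j$ be the unit vector along $z_j-P_{V_{j-1}}z_j$, and put $V_j=V_{j-1}+\mathbb Rf_j$. By construction,

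$$|z_j|^2-(1-\nu)\langle z_j,f_j\rangle^2<\sigma.\tag{4.3}$$

The process stops after some number $n$ of steps, with a suitable subspace of dimension at most $c+n$.

Every data point $x$ is within distance $1$ of $V_0$, so $\sum_j\langle x,f_j\rangle^2\le1$. Form $J\subseteq\{1,\dots,n\}$ by keeping each index independently with probability $p$. Conditioned on $i\in J$, the quantity

$$w_i=\sum_{j\in J\setminus\{i\}}\big(\langle x_i,f_j\rangle^2+\langle y_i,f_j\rangle^2\big)$$

has mean at most $2p$. By Markov's inequality, some $J$ contains at least $pn/2$ indices with $w_i\le4p$.

Keep only these pairs, treating a point that occurs in several pairs as several copies. From $x_i$ and $y_i$, delete the components along $f_j$ for $j\in J\setminus\{i\}$. Each point moves by at most $2\sqrt p$. Then divide all points by $1+4\sqrt p$. The result is $\rho'$-separated if $p$ is small enough that

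$$\sqrt\rho-4\sqrt p\ge\sqrt{\rho'}\,(1+4\sqrt p).$$

Neither operation increases the left side of (4.3). The coefficients of $f_i$ in $x_i$ and $y_i$ are at most $1$ in absolute value. We therefore have a $(\rho',\sigma)$-system of size at least $pn/2$. ∎

Next we hide each private feature among decoys, so that any successful metric must identify it.

**Lemma 3.** *If $\nu>0$ and $0<\sigma_0<\sigma$, then $N(c+1;\rho,\sigma)\ge m(c;\rho,\sigma_0)/4$.*

*Proof.* Take a $(\rho,\sigma_0)$-system of size $m$, and let $M=5m$. Introduce new orthonormal vectors $e_0$ and $e_{jk}$, for $j\le m$ and $k\le M$. Define

$$x_{jk}=\bar x_j+\sqrt\nu\,\xi_je_{jk},\qquad y_{jk}=\bar y_j+\sqrt\nu\,\eta_je_{jk},\qquad z_{jk}=x_{jk}-y_{jk}.$$

By (4.1), $|z_{jk}|^2\le\sigma_0$. For each $i\in\{1,\dots,M\}^m$ we form a data set $X^i$. It contains $x_{j,i_j}$ and $y_{j,i_j}$, with the labels of $x_j$ and $y_j$. It also contains one new class, consisting of the points

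$$\sqrt\rho\,e_0\pm\frac{z_{jk}}{2\sqrt{\sigma_0}},\qquad j\le m,\quad k\ne i_j.$$

Consider $A^*=I+(\kappa-1)\sum_je_{j,i_j}e_{j,i_j}^T$. It restores the original distances among the old classes. Under $A^*$, the new class has diameter at most $1$ and squared distance at least $\rho$ from all other points. So $X^i$ is admissible.

Suppose that $A$ has gap $\sigma$ on $X^i$, with threshold $u$. For $k\ne i_j$, the vector $z_{jk}/\sqrt{\sigma_0}$ is the difference of a similar pair. Hence

$$z_{jk}^TAz_{jk}\le\sigma_0u<\sigma u\le z_{j,i_j}^TAz_{j,i_j}.\tag{4.4}$$

Thus $A$ determines $i$, and a successful learner must have at least $M^m$ different outputs.

All the sets $X^i$ together contain at most $4mM$ labeled points. They therefore yield at most $(4mM+1)^{2n}\le M^{4n}$ lists of at most $n$ pairs. It follows that $4n\ge m$. ∎

These data sets have at most $10m^2$ points. For ITML, it does not help to add slack variables or to tune the thresholds on the full data. With fewer than $m/2$ pairs, some block $\{e_{jk}\}_{k\le M}$ is orthogonal to all selected points. The inverse of the output is $I$ plus a linear combination of the matrices $(x-y)(x-y)^T$ over selected pairs. So the output acts as the identity on that block, which contradicts (4.4).

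The three lemmas compare ITML with the best possible learner.

**Theorem 1.** *Let $1<\kappa<\infty$, $1<\rho'<\rho$ and $\rho/\kappa<\sigma<\sigma'<\rho'$. There is a constant $C$, depending only on these parameters, such that for every $c$,*

$$N_{\rm ITML}(c;\rho,\sigma)\le C\big(c+N(c+1;\rho',\sigma')\big).$$

*Proof.* Fix $\ell\in(\sigma,\sigma')$. Lemmas 1 and 2 bound the left side by a constant times $c+m(c;\rho',\ell)$. Lemma 3 gives $m(c;\rho',\ell)\le4N(c+1;\rho',\sigma')$. ∎

The additive term $c$ affects only the constant, since Lemma 3 and Lemma 4(iv) below show that $N=\Omega(c)$ in this range.

## 5. Locating the Thresholds

It remains to estimate the geometric quantities $m$ and $r$.

### 5.1. Constructions

**Lemma 4.** *With $t$ as in (3.3):*

*(i) If $t=1$, then $m(2;\rho,\sigma)=\infty$.*

*(ii) If $t=t_1$, then $m(c;\rho,\sigma)\ge\binom c2$.*

*(iii) If $1<t<t_2$, then $m(c;\rho,\sigma)=\Omega(c^{1+\delta})$ for some $\delta=\delta(\rho,t)>0$.*

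*(iv) If $t=\rho$, then $m(c;\rho,\sigma)\ge\lfloor c/2\rfloor$.*

*Proof.* We take $\xi_j=-\eta_j=\sqrt t/2$. The private features then add $t$ to the squared distance within a listed pair, and $t/2$ to every other squared distance. So it suffices to find differently labeled pairs $(\bar x_j,\bar y_j)$ whose squared distances are:

- (A) equal to $s$ within each listed pair;
- (B) at most $1-t/2$ between distinct points of the same class;
- (C) at least $\rho-t/2$ for all other pairs.

Condition (4.1) then holds with equality.

**(i)** With orthonormal $e_0,e_1,\dots,e_m$, put $\bar x_j=\sqrt s\,e_0+e_j/2$ in one class and $\bar y_j=e_j/2$ in the other. The three squared distances are $s$, $1/2$ and $\rho-1/2$, for any $m$.

**(ii)** Choose $\alpha,\beta>0$ with $2\alpha^2=1-t/2$ and $2\beta^2=s$. Since $\theta=2$, we have $2\alpha\beta=t-1$. For $a\ne b$, put

$$p_{ab}=(\alpha+\beta)e_a+\alpha e_b$$

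in class $a$, and pair it with $p_{ba}$. Conditions (A) and (B) hold with equality. Any other two points have inner product at most $\alpha(\alpha+\beta)$. Their squared distance is therefore at least $2\alpha^2+2\alpha\beta+2\beta^2=\rho-t/2$.

**(iii)** Let $R_0^2=\rho-t/2$. When $2\alpha^2=1-t/2$, the assumption $\theta>1$ gives

$$\alpha^2+(\alpha+\sqrt s)^2=1-t/2+s+\sqrt{s(2-t)}>R_0^2.$$

We may therefore fix a slightly smaller $\alpha>0$ with

$$2\alpha^2<1-t/2,\qquad\alpha^2+(\alpha+\sqrt s)^2>R_0^2.\tag{5.1}$$

Put $L=\sqrt s+2\alpha$, and note that $L>R_0$.

Given centers $o_1,\dots,o_c$, join $a$ and $b$ by an edge if $L-\epsilon\le|o_a-o_b|\le L$. On each such segment, place a pair $p_{ab},p_{ba}$ at distance $\sqrt s$ from each other, symmetrically about the midpoint. The point $p_{ab}$ is the one nearer $o_a$, and it belongs to class $a$.

If two edges of length $L$ meet at a right angle, their four points satisfy (B) and (C) strictly, by (5.1). By continuity, we can fix a small $\epsilon>0$ so that (B) and (C) hold for any two edges meeting at an angle whose cosine lies in $[-\epsilon,\epsilon]$.

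Say that two edges *conflict* if they meet at any other angle, or if they have no common vertex and a point of one is within distance $R_0$ of a point of the other. Any set of edges without conflicts satisfies (A)–(C).

Choose $\gamma>0$ with $4\gamma\le\epsilon^2/2$ and $6\gamma\le\log(L/R_0)$. Define $R$ by $1-L/R=e^{-\gamma}$. For large $n$, let

$$\pi=(L/R)^n,\qquad c=\lfloor e^{2\gamma n}/\pi\rfloor,$$

and draw the centers independently and uniformly from the ball of radius $R$ in $\mathbb R^n$. We estimate three expectations.

*Edges.* Restricting to the event $|o_a|\le R-L$ shows that $ab$ is an edge with probability at least $e^{-\gamma n}\pi\,(1-(1-\epsilon/L)^n)$. For large $n$, the expected number of edges is at least $ce^{\gamma n}/8$.

*Conflicts at a common vertex.* A uniformly random unit vector has inner product outside $[-\epsilon,\epsilon]$ with a fixed unit vector with probability at most $2e^{-n\epsilon^2/2}$ (Ball, 1997). The expected number of these conflicts is thus at most $2c^3\pi^2e^{-n\epsilon^2/2}\le2c$.

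*Conflicts between disjoint edges.* Fix distinct $a,b,a',b'$, and condition on $o_a,o_b$ forming an edge, an event of probability at most $\pi$. For $a'b'$ to be an edge, $o_{b'}-o_{a'}$ must lie in a ball of radius $L$. For each value of this difference, the condition $|p_{a'b'}-p_{ab}|\le R_0$ confines $o_{a'}$ to a ball of radius $R_0$. Integrating, the conditional probability is at most $\pi(R_0/R)^n$. The expected number of these conflicts is at most $c^4\pi^3(R_0/L)^n\le c$.

Delete one edge from each conflict. For some choice of centers, at least $c(e^{\gamma n}/8-3)$ edges remain. This is $\Omega(c^{1+\delta})$ with $\delta=\gamma/(2\gamma+\log(R/L))$. Consecutive values of $n$ give values of $c$ with bounded ratio, so the bound extends to all large $c$.

**(iv)** Here $s=0$. Take $\bar x_j=\bar y_j=j\sqrt\rho\,e_0$, and give each of the $2m$ points its own class. Condition (B) is vacuous. ∎

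### 5.2. Analysis

Two natural subspaces give matching bounds at the outer thresholds. One uses a direction for each pair of classes, and the other uses a center for each class.

**Lemma 5.** *If $t\ge1$, then $r(c;\rho,\sigma)\le\binom c2$. If $t\ge t_2$, then $r(c;\rho,\sigma)\le c-1$.*

*Proof.* By (3.3), it suffices to achieve $|P_V(x-y)|^2\ge\rho-t$ on dissimilar pairs. Any distribution on one class has variance $\mathbb E|x-\mathbb Ex|^2=\frac12\mathbb E|x-x'|^2\le\frac12$, where $x'$ is an independent copy of $x$.

For the first claim, write the closest points of the convex hulls of two classes as $\mathbb Ex$ and $\mathbb Ey$, with $x$ and $y$ independent. Then

$$\rho\le\mathbb E|x-y|^2\le|\mathbb Ex-\mathbb Ey|^2+1.$$

Projecting onto the direction of $\mathbb Ex-\mathbb Ey$ preserves the distance between the hulls, which is at least $\sqrt{\rho-1}$. Let $V$ be spanned by these directions, one for each pair of classes.

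For the second claim, let $o_a$ be the center of the smallest ball containing class $a$. This center is the mean of a distribution on the points of the class that lie on the boundary of the ball. The squared radius is the variance of that distribution, so it is at most $1/2$. Averaging over the same distribution gives $|y-o_a|^2\ge\rho-1/2$ for every $y$ in another class.

Take $x$ in class $a$ and $y$ in class $b$. Put $z=x-y$ and $g=o_a-o_b$. Then

$$2\langle z,g\rangle=|x-o_b|^2+|y-o_a|^2-|x-o_a|^2-|y-o_b|^2\ge2(\rho-1).$$

If $|g|^2\le\rho$, this gives $\langle z,g\rangle/|g|\ge(\rho-1)/\sqrt\rho$. If $|g|^2>\rho$, we use $|z-g|^2\le2$ to obtain

$$\frac{\langle z,g\rangle}{|g|}\ge\frac{\rho-2+|g|^2}{2|g|}\ge\frac{\rho-1}{\sqrt\rho},$$

since the middle expression increases for $|g|\ge\sqrt\rho$. Finally, $(\rho-1)^2/\rho=\rho-t_2$. So the span of the differences of the centers is a suitable $V$. ∎

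We now show that quadratic growth stops at $t_1$. View a system as a bipartite multigraph. Edge $j$ joins the class $a(j)$ of $x_j$, on the left, to the class $b(j)$ of $y_j$, on the right.

Let $\mu$ be a distribution on the edges. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of vector-valued functions in $L^2(\mu)$. Let $P_a$ and $P_b$ be the conditional expectations given the left and right endpoints.

Call $\mu$ *$\lambda$-mixing* if $|\langle g,g'\rangle|\le\lambda\|g\|\|g'\|$ for all mean-zero functions $g$ of $a$ and $g'$ of $b$. By Cauchy–Schwarz, it is enough to check scalar functions. Define

$$\chi(\mu)=\max\big\{\mathbb E\,\mu(j\mid a(j)),\ \mathbb E\,\mu(j\mid b(j))\big\}.$$

This bounds the probability of getting the same edge again when an edge is resampled given one of its endpoints.

**Lemma 6.** *Let $1<t<\min(\rho,2)$ and $0<\lambda<1$, with $(1+\lambda)\theta<2$. There is $\chi_0=\chi_0(\rho,t,\lambda)\in(0,1]$ such that every $\lambda$-mixing distribution on a $(\rho,\sigma)$-system has $\chi(\mu)\ge\chi_0$.*

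*Proof.* We first show that every function $h=g(a)+g'(b)$ satisfies

$$\|h-P_ah\|^2+\|h-P_bh\|^2\le(1+\lambda)\|h\|^2.\tag{5.2}$$

Subtracting the mean of $h$ leaves the left side unchanged and does not increase the right side. So assume that $g$ and $g'$ have mean zero. Mixing gives $\|h\|^2\ge(1-\lambda)(\|g\|^2+\|g'\|^2)$. Also $\|h\|^2=\langle P_ah,g\rangle+\langle P_bh,g'\rangle$. By Cauchy–Schwarz, $\|P_ah\|^2+\|P_bh\|^2\ge(1-\lambda)\|h\|^2$, which is (5.2).

Write $\chi=\chi(\mu)$, and put

$$v=\bar x-P_a\bar x,\qquad w=\bar y-P_b\bar y,\qquad q=\|v\|^2+\|w\|^2,\qquad p=\mathbb E(\xi_j^2+\eta_j^2).$$

Draw $j\sim\mu$, and draw $j'$ independently from $\mu(\cdot\mid a(j))$.

*The similar pairs.* If $j'\ne j$, then

$$|\bar x_j-\bar x_{j'}|^2+\xi_j^2+\xi_{j'}^2=|x_j-x_{j'}|^2\le1.$$

If $j'=j$, the left side is at most $2\rho$. Taking expectations gives $\|v\|^2+\mathbb E\xi_j^2\le1/2+\rho\chi$. Adding the same bound for the right endpoints, and using $p\ge t/2$ from (4.2), we get

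$$q+p\le1+2\rho\chi,\qquad q\le1-t/2+2\rho\chi.\tag{5.3}$$

*The dissimilar pairs.* If $j'\ne j$, then

$$|\bar x_{j'}-\bar y_j|^2+\xi_{j'}^2+\eta_j^2=|x_{j'}-y_j|^2\ge\rho.$$

If $j'=j$, the left side is nonnegative. Hence $\|\bar z-v\|^2+\|v\|^2+p\ge\rho(1-\chi)$. By symmetry, $\|\bar z+w\|^2+\|w\|^2+p\ge\rho(1-\chi)$. Averaging these two inequalities and using (5.3) gives

$$\langle\bar z,\ \bar z-v+w\rangle\ge\rho-1-3\rho\chi.\tag{5.4}$$

Let $h$ be the orthogonal projection of $\bar z$ onto the functions of the form $g(a)+g'(b)$. By (4.2), $\|h\|^2\le s$. The function $\bar z-v+w=P_a\bar x-P_b\bar y$ has this form, and $P_av=P_bw=0$. So the left side of (5.4) equals

$$\|h\|^2-\langle h-P_ah,v\rangle+\langle h-P_bh,w\rangle.$$

By (5.2) and Cauchy–Schwarz, this is at most $s+\sqrt{(1+\lambda)sq}$. We conclude that

$$t-1-3\rho\chi\le\sqrt{(1+\lambda)\,s\,(1-t/2+2\rho\chi)}.$$

At $\chi=0$ this says $2\le(1+\lambda)\theta$, which is false. By continuity, it is false for all $\chi$ below some $\chi_0>0$. ∎

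A graph with many edges need not mix well. However, maximizing a suitable entropy produces a distribution on its edges that does.

**Lemma 7.** *Under the assumptions of Lemma 6, $m(c;\rho,\sigma)=O(c^{2-\lambda})$.*

*Proof.* The uniform distribution on $k$ parallel edges is $\lambda$-mixing and has $\chi=1/k$. So every edge multiplicity is at most $1/\chi_0$.

Consider a subgraph with $m\ge1$ edges, at most $n$ vertices on each side, and degrees at most $\Delta$. We claim that

$$m^{1+\lambda}\le\chi_0^{-2}\,n^2\Delta^\lambda.\tag{5.5}$$

Among distributions on its edges, let $\mu$ maximize

$$F=(1+\lambda)H(j)-H(a)-H(b),$$

where $H$ is Shannon entropy with natural logarithms. Comparison with the uniform distribution gives $e^F\ge m^{1+\lambda}/n^2$.

Restrict to the support of $\mu$, and write $\mu_a,\mu_b$ for the left and right marginals. The first-order condition says that $\log(\mu_{a(j)}\mu_{b(j)}/\mu_j^{1+\lambda})$ is constant in $j$. Its mean is $F$, so

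$$\mu_j^{1+\lambda}=e^{-F}\mu_{a(j)}\mu_{b(j)}.\tag{5.6}$$

For a mean-zero scalar function $h$, the second-order condition along $\mu(1+\epsilon h)$ is

$$\|P_ah\|^2+\|P_bh\|^2\le(1+\lambda)\|h\|^2.$$

Take $h=g(a)+g'(b)$, where $g$ and $g'$ have mean zero, unit norm and inner product $\omega\ge0$. Both norms on the left are at least $1+\omega$, and $\|h\|^2=2(1+\omega)$. Thus $\omega\le\lambda$, so $\mu$ is $\lambda$-mixing.

By (5.6) and Hölder's inequality,

$$\mathbb E\,\mu(j\mid a(j))\le\mathbb E\,\mu(j\mid a(j))^\lambda=e^{-F}\sum_b\mu_b\sum_{j:\,b(j)=b}\mu_{a(j)}^{1-\lambda}\le e^{-F}\Delta^\lambda\chi_0^{-(1-\lambda)}.$$

The last step uses $\sum_{j:\,b(j)=b}\mu_{a(j)}\le1/\chi_0$, which follows from the bound on multiplicities. The same estimate holds for the other endpoint. Lemma 6 now gives $\chi_0\le e^{-F}\Delta^\lambda/\chi_0$, proving (5.5).

It remains to remove the bound on degrees. Fix an integer $L$ with $L^{1-\lambda}\ge4$, and put $C_0=4L/\chi_0^2$. We show by induction that, for $n$ a power of $L$, every subgraph with at most $n$ vertices per side has $m\le C_0n^{2-\lambda}$ edges. For $n=1$ this follows from the bound on multiplicities.

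For larger $n$, at most $n/L$ vertices on each side have degree above $Lm/n$. The edges at these vertices are covered by $2L$ subgraphs with at most $n/L$ vertices per side. By induction, there are at most

$$2LC_0(n/L)^{2-\lambda}\le C_0n^{2-\lambda}/2$$

such edges. If they make up at least half of all edges, we are done. Otherwise, (5.5) applied to the remaining edges gives $(m/2)^{1+\lambda}\le\chi_0^{-2}n^2(Lm/n)^\lambda$. Again $m\le C_0n^{2-\lambda}$. Rounding $c$ up to a power of $L$ completes the proof. ∎

We can now prove the main result.

**Theorem 2 (Number of Constraints).** *Fix $\rho>1$, $1<\kappa<\infty$ and $\rho/\kappa<\sigma<\rho$. Let $t=(\rho-\sigma)/(1-1/\kappa)$, and let $t_1,t_2,\theta$ be given by (1.1) and (3.4). As functions of $c$, both $N(c;\rho,\sigma)$ and $N_{\rm ITML}(c;\rho,\sigma)$ are:*

*(a) infinite for every $c\ge3$, if $0<t<1$;*

*(b) $\Theta(c^2)$, if $1<t<t_1$;*

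*(c) $\Omega(c^{1+\delta})$ for some $\delta>0$, and $O(c^{3-2/\theta+\epsilon})$ for every $\epsilon>0$, if $t_1<t<t_2$, in which case $1<3-2/\theta<2$;*

*(d) $\Theta(c)$, if $t_2<t<\rho$.*

*Proof.* For the lower bounds, choose $t'>t$ as follows: $t'=1$ in case (a), $t'=t_1$ in case (b), any $t'\in(t,t_2)$ in case (c), and $t'=\rho$ in case (d). Then $\sigma_0=\rho-(1-\nu)t'$ lies in $(0,\sigma)$. Apply Lemma 3 to the $(\rho,\sigma_0)$-systems with $c-1$ classes given by Lemma 4.

For the upper bounds in (b) and (d), choose $t'<t$ in the same interval as $t$. Apply Lemmas 1 and 5 with $\ell=\rho-(1-\nu)t'$.

In case (c) we have $1<\theta<2$. Fix any $\lambda$ with $0<\lambda<2/\theta-1$. The assumptions of Lemma 6 are strict inequalities between continuous functions of $(\rho,\sigma)$. They therefore remain true at $(\rho',\ell)$ for some $\rho'<\rho$ and $\ell>\sigma$. Lemmas 1, 2 and 7 give

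$$N_{\rm ITML}(c;\rho,\sigma)=O\big(c+m(c;\rho',\ell)\big)=O(c^{2-\lambda}).$$

Since $\lambda$ may be arbitrarily close to $2/\theta-1$, the claim follows. ∎

## 6. Low-Rank Metric Learning

ITML returns a matrix of full rank. A matrix of rank $k$ would let us represent each point by $k$ coordinates, and linear discriminant analysis suggests that $k=c-1$ should be enough. The thresholds above tell us when it is.

Let $K(c;\rho,\sigma)$ be the least $k$ with the following property: every data set that admits a positive semidefinite matrix of gap $\rho$ also admits one of gap $\sigma$ and rank at most $k$. No condition number is assumed, and the matrix may depend on all of the data.

**Theorem 3 (Rank).** *Fix $\rho>1$ and $0<\sigma<\rho$, and let $t=\rho-\sigma$. Then statements (a)–(d) of Theorem 2 hold for $K(c;\rho,\sigma)$. Moreover, $K\le\binom c2$ if $t\ge1$, and $K\le c-1$ if $t\ge t_2$.*

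*Proof.* Set $\nu=0$. If $A$ has gap $\rho$, scaled so that $u=1$, then $A^{1/2}$ maps the data to a $\rho$-separated set. Using the matrix $A^{1/2}P_VA^{1/2}$ shows that $K\le r$. Lemma 5 gives the two explicit upper bounds. Lemmas 2 and 7, with $\rho'$ close to $\rho$, give the upper bound in (c).

For the lower bounds, choose $t'>t$ as in the proof of Theorem 2, and put $\sigma_0=\rho-t'<\sigma$. Take a $(\rho,\sigma_0)$-system of size $m$ in $\mathbb R^d$, with $c-1$ classes, from Lemma 4. Fix $\epsilon>0$ with $(1-\epsilon)\sqrt\sigma>\sqrt{\sigma_0}$. Add a new coordinate $e_0$ and a new class consisting of the points $\sqrt\rho\,e_0\pm v/2$, where $v$ ranges over a finite $\epsilon$-net of the unit sphere of $\mathbb R^d$. The identity has gap $\rho$ on this data set.

Suppose that a matrix of rank $k$ has gap $\sigma$, scaled so that $u=1$. Let $B$ be its principal block on $\mathbb R^d$, and let $P$ be the orthogonal projection onto the range of $B$. We have $|B^{1/2}v|\le1$ on the net, so $B^{1/2}$ has operator norm at most $1/(1-\epsilon)$.

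Since $\sum_j|Pf_j|^2\le k$, some $j$ has $|Pf_j|^2\le k/m$. For this $j$,

$$(1-\epsilon)\sqrt\sigma\le|P(x_j-y_j)|\le|\bar z_j|+|\tau_j|\,|Pf_j|\le\sqrt{\sigma_0}+2\sqrt{\rho k/m}.$$

Hence $k=\Omega(m)$. ∎

Unlike the examples for Theorem 2, these have exponentially many points. This is unavoidable, because rank $O(\log n)$ always suffices for $n$ points.

As an example, take $\sigma=1$, so that we ask only that no within-class distance exceed a between-class distance. For $1<\rho<2$, no rank depending on $c$ alone is enough. For $2<\rho<5/2$, the worst-case rank is $\Theta(c^2)$. For $5/2<\rho<(3+\sqrt5)/2$, it is superlinear and subquadratic by polynomial factors. Rank $c-1$ suffices for every $c$ exactly when $\rho\ge(3+\sqrt5)/2$, that is, when the ratio of unsquared distances is at least the golden ratio.
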